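# Sequential Stochastic Kriging Nearly Matches the Known-Parameter Optimal Design in Smoothly Parametrized Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best design for a stochastic kriging emulator depends on parameters that are unknown before the experiment. We bound the cost of not knowing them. We assume that the Gaussian model is correct, that the noise variance is bounded away from zero, and that the mean, covariance and noise variance are uniformly smooth functions of a parameter in a compact box. Neither stationarity nor identifiability is needed. We construct a sequential design with at most $m+m/\log m$ runs and use the maximum likelihood plug-in emulator, computed with $O(\log m)$ digits. The square root of its integrated or maximum mean squared error exceeds that of the best $m$-run design with known parameters by at most $m^{-1/2+o(1)}$. Its reported standard errors are accurate to the same order. For analytic parameter dependence, the factor $m^{o(1)}$ is a power of $\log m$, and some such power is unavoidable in general. For continuous covariances with a Matérn component on a compact domain, the ratio of the integrated errors tends to one at equal budgets.

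## 1 Introduction

A stochastic simulator returns a different output each time it is run, and each run may be expensive. Stochastic kriging (Ankenman et al., 2010) emulates its mean response by a Gaussian process observed with noise. Where the runs should go, and how often they should be repeated, depends on the covariance and the noise variance. Both must usually be learned from those same runs.

Wang and Haaland (2019) split the error of the emulator into nominal, numeric, parameter estimation and parameter estimation numeric parts. They argue that the four parts make only weakly conflicting demands on the design. Their bound on parameter estimation error is an approximation that presumes convergent estimates, and their designs are computed at hypothesized parameter values. This leaves a basic question open. How much accuracy must be lost, compared with an experimenter who knows the parameters, uses the optimal design, and computes exactly?

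In identifiable parametric regression, one can estimate the parameters first and then design as if they were known (Chaudhuri and Mykland, 1993). The usual justification does not carry over to kriging. Some covariance parameters cannot be estimated consistently on a bounded domain (Zhang, 2004), and designs suited to estimation can differ sharply from those suited to prediction (Zimmerman, 2006; Zhu and Stein, 2006). Müller et al. (2015) give numerical evidence that this conflict fades as designs grow. Ankenman et al. (2010) and Binois et al. (2019) propose sequential procedures and assess them empirically. Closest in aim is the work of Krause and Guestrin (2007). For a mutual information criterion and a prior on the parameters, they bound the advantage of sequential over fixed designs.

Plug-in prediction on a *given* design has been studied under equivalence or contiguity conditions (Stein, 1999; Putter and Young, 2001), and for Matérn covariances of known smoothness (Kaufman and Shaby, 2013). Parameter estimation for stationary fields on a fixed domain is treated by Tang et al. (2021) and in the recent preprint arXiv:2612.19977. We know of no earlier comparison, for general covariance families, with the optimal design under the true parameter.

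We give such a comparison for every smoothly parametrized model with noise variance bounded away from zero. First, any design of $m$ runs can be supplemented by $m/\log m$ sequentially chosen runs so that the three non-nominal errors together have mean square at most $m^{-1+o(1)}$ at every input. Second, the main design can be chosen from the data so that the nominal error is nearly optimal too.

The proofs never show that the parameter estimate is close to the truth. A short pilot leaves only models that no experiment within the budget can separate by much. A few further runs then force all these models to make nearly the same predictions. Choosing experiments to separate hypotheses goes back to Chernoff (1959). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), likelihood ratio bounds as in Wong and Shen (1995), and a change of measure as in Acharya et al. (2017). Our volume arguments are related to the determinant arguments of Kiefer and Wolfowitz (1960) and Russo and Van Roy (2013).

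Section 2 states the problem. Sections 3 and 4 contain the two main results, Section 5 gives lower bounds, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Stochastic Kriging Model

Let $\Omega$ be a measurable input space and let $T=[-1,1]^p$. Under the parameter $\vartheta\in T$, a run at $x$ returns
$$y=f(x)+\epsilon,\qquad f\sim{\rm GP}(\mu_\vartheta,\Psi_\vartheta),\qquad \epsilon\sim N(0,\sigma^2_\vartheta(x)).$$
The noise is independent of $f$ and across runs. The true parameter is $\vartheta_*$. All functions and estimators are assumed measurable.

**Assumption 2.1.** For some $K\ge1$, we have $|\mu_\vartheta(x)|\le K$, $\Psi_\vartheta(x,x)\le K$ and $1/K\le\sigma_\vartheta^2(x)\le K$. The functions $\mu_\vartheta(x)$, $\Psi_\vartheta(u,v)$ and $\sigma^2_\vartheta(x)$ are infinitely differentiable in $\vartheta$, and each derivative is bounded uniformly in $\vartheta$ and the inputs.

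The model is *analytic* if these functions extend holomorphically, with a common bound, to a fixed complex neighborhood of $T$. No smoothness in the inputs is required.

A design $X$ is a list of $|X|$ inputs, with repetitions allowed, and $X+S$ denotes concatenation. Its output vector $Y$ has covariance
$$A_\vartheta(X)=\Psi_\vartheta(X,X)+{\rm diag}\{\sigma_\vartheta^2(x_i)\},$$
density $p_\vartheta$ and log-likelihood $\ell_X(\vartheta)$. The kriging predictor and variance are
$$
\begin{aligned}
\hat f_\vartheta(x;X)&=\mu_\vartheta(x)+\Psi_\vartheta(x,X)A_\vartheta(X)^{-1}(Y-\mu_\vartheta(X)),\\
s^2_\vartheta(x;X)&=\Psi_\vartheta(x,x)-\Psi_\vartheta(x,X)A_\vartheta(X)^{-1}\Psi_\vartheta(X,x).
\end{aligned}\tag{1}
$$
A *sequential design* chooses each batch of runs from the earlier outputs. The likelihood and the conditional law of $f$ are then those of the realized design, treated as fixed.

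### 2.2 Sources of Inaccuracy

The nominal emulator is $\hat f_{\vartheta_*}$, which knows all the parameters, including those of the mean. The computed emulator $\tilde f$ and its standard error $\tilde s$ are subject to estimation, inexact optimization and rounding. As in Wang and Haaland (2019), rounding is represented by relative perturbations.

**Assumption 2.2.** Each estimate $\tilde\vartheta\in T$ satisfies $\ell_X(\tilde\vartheta)\ge\max_T\ell_X-\log m$ on the data then available. The values $\tilde f(x)$ and $\tilde s^2(x)$ are obtained from (1) at the final estimate. In this evaluation, each of $\mu(x)$, $\Psi(x,x)$, $\Psi(X,x)$, $A(X)$ and $Y-\mu(X)$ may have a relative error of at most $m^{-4}$ in the 2-norm, determined by the data and $x$. A negative $\tilde s^2(x)$ is set to zero.

Write $\mathbb E_*$ for expectation under $\vartheta_*$. Conditioning on the data gives the mean squared prediction error
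$$
{\rm MSPE}(x)=\mathbb E_*\{\tilde f(x)-f(x)\}^2=\mathbb E_*s^2_{\vartheta_*}(x;X)+\mathbb E_*\{\tilde f(x)-\hat f_{\vartheta_*}(x;X)\}^2.\tag{2}
$$
The first term is the nominal error. The second collects the other three sources.

Let $J=J_m$ be the least integer $J\ge\log m$ with the following property. For all inputs, each of $\mu_\vartheta(x)$, $\Psi_\vartheta(u,v)+\mu_\vartheta(u)\mu_\vartheta(v)$ and $\sigma_\vartheta^2(x)$ is within $m^{-10}$ on $T$ of a polynomial of degree at most $J$ in each coordinate of $\vartheta$. Put
$$r_m=J^{12(p+1)^2}/m.$$
Jackson's approximation theorem gives $J=m^{o(1)}$, so $r_m=m^{-1+o(1)}$. For analytic models the Chebyshev coefficients decay geometrically, so $J=O(\log m)$.

## 3 Parameter Estimation and Numeric Error

Space-filling alone does not control parameter estimation error. On $[0,1]$, take
$$\Psi_\vartheta(u,v)=\tfrac12(1+\vartheta)+\tfrac12(1-\vartheta)\cos\{2\pi n(u-v)\},$$
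with zero mean and unit noise. Replicate the points $j/n$ any number of times. The law of the outputs does not depend on $\vartheta$, yet the nominal prediction at each midpoint is $\vartheta$ times that at the design points. The next theorem shows that a small supplement removes every such defect.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, there is an $m_0$, depending only on $p$ and the bounds in Assumption 2.1, such that the following holds. Let $m\ge m_0$ and let $X_0$ be any design with at most $m$ runs. There is a sequential design with at most $m+m/\log m$ runs, in at most $J^{p+2}$ batches, whose final design $X$ contains $X_0$ and satisfies*
$$
\mathbb E_*\Big[\{\tilde f(x)-\hat f_{\vartheta_*}(x;X)\}^2+\{\tilde s(x)-s_{\vartheta_*}(x;X)\}^2\Big]\le r_m\tag{3}
$$
*for all $\vartheta_*\in T$ and $x\in\Omega$. In particular, ${\rm MSPE}(x)\le s^2_{\vartheta_*}(x;X_0)+r_m$.*

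The proof is in Section B of the Appendix.

### 3.1 Construction of the Design

Models are compared through their moment matrices
$$\Gamma_\vartheta(X)=\mathbb E_\vartheta\begin{pmatrix}1\\Y\end{pmatrix}\begin{pmatrix}1\\Y\end{pmatrix}^{T}.$$
For two models with moment matrices $\Gamma$ and $\Gamma'$ on $X$, put
$$\delta_X^2=\log\det\frac{\Gamma+\Gamma'}2-\frac12\log\det\Gamma-\frac12\log\det\Gamma'.$$
Sra (2016) proved that the square root of this expression is a metric on positive definite matrices. The expression is twice the Bhattacharyya distance between $N(0,\Gamma)$ and $N(0,\Gamma')$, so it cannot decrease when runs are added. Write ${\rm diam}_X$ for diameter with respect to $\delta_X$.

Let $T_m\subset T$ be a grid of spacing $m^{-5}$. With sufficiently large constants $C_1,C_2,C_3$, chosen in this order, set
$$
\begin{gathered}
D=(J+1)^p,\qquad N=\lceil 11D\log_2m\rceil,\qquad b=\Big\lfloor\frac m{3\log m}\Big\rfloor,\qquad k=\lfloor b/N\rfloor,\\
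R^2=C_1N\log m,\qquad R_1=C_2D^2R\sqrt{\log m},\qquad \varepsilon=C_3J^{(p+1)(11p+10)}/m.
\end{gathered}
$$
All free choices below are made by fixed rules.

1. **Pilot.** Start with the candidate set $\mathcal C=T_m$. While some design $S$ with $|S|\le k$ has ${\rm diam}_S\,\mathcal C>R_1$, run one such $S$. Estimate the parameter from all data so far, and round it to a nearest point $\hat\vartheta\in T_m$. Keep the candidates with $\delta_S(\vartheta,\hat\vartheta)\le2R$. If there are none, keep one arbitrary candidate.

2. **Main design.** Append $X_0$ to the pilot design.

3. **Completion.** Take the average model supplied by Lemma A.1 with $\mathcal C'=\mathcal C$, and write $\bar p$ for its density. Let ${\rm KL}_X(\vartheta)=\int p_\vartheta\log(p_\vartheta/\bar p)$ on the design $X$. While there are $x\in\Omega$, $\vartheta\in\mathcal C$ and an integer $1\le j\le1/\varepsilon$ with
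$${\rm KL}_{X+j\cdot x}(\vartheta)-{\rm KL}_X(\vartheta)>\varepsilon j,$$
append the $j$ replicates $j\cdot x$ to the current design $X$.

Step 3 needs no new outputs, so Steps 2 and 3 form a single batch.

**Remark.** The main design need not be space-filling, well separated or replicated. It can be chosen for nominal accuracy alone.

## 4 Nominal Error

Let $\|\cdot\|$ be the supremum norm on $\Omega$, or the $L_q$ norm of a probability measure with $1\le q<\infty$. The best accuracy available from a fixed design with known parameters is
$$V_m(\vartheta)=\inf_{|X|\le m}\|s^2_\vartheta(\cdot;X)\|.$$
The infimum is over both locations and numbers of replicates.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for $m\ge m_0$ there is a sequential design with at most $m+m/\log m$ runs, in at most $J^{p+2}$ batches, such that (3) holds and*
$$\|{\rm MSPE}\|^{1/2}\le V_m(\vartheta_*)^{1/2}+r_m^{1/2}\qquad\text{for every }\vartheta_*\in T.$$

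The design is that of Section 3.1, with $X_0$ nearly optimal for an arbitrary candidate that survives the pilot. The proof is in Section C. Under mild further conditions, the extra runs can be taken out of the original budget.

**Corollary 4.2.** *Suppose also that $\Omega$ is a compact metric space, $\Psi_{\vartheta_*}$ is continuous, and $V_m(\vartheta_*)/r_m\to\infty$. Apply Theorem 4.1 with $\lfloor m-m/\log m\rfloor$ in place of $m$. The resulting design has at most $m$ runs, and*
$$\limsup_{m\to\infty}\ \|{\rm MSPE}\|/V_m(\vartheta_*)\le1.$$
*For the integrated error ($q=1$), the ratio tends to one.*

### 4.1 Stationary and Non-Stationary Models

As a function of squared distance $t$, the Matérn correlation is
$$\varphi_\nu(t)=\frac{\int_0^\infty z^{\nu-1}e^{-z-t/(4z)}\,dz}{\int_0^\infty z^{\nu-1}e^{-z}\,dz}.$$
It is holomorphic and bounded for ${\rm Re}\,t>0$ and $\nu$ near a compact subset of $(0,\infty)$. For $u\ne v$, the quantity $t=(u-v)^T\Theta^T\Theta(u-v)$ keeps a positive real part under small complex perturbations of a nonsingular $\Theta$. Thus the stationary Matérn model with unknown variance, anisotropy and smoothness is analytic on every compact box of admissible parameters. The same holds for the Gaussian correlation $e^{-t}$.

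The argument also applies to $t=|\phi_\vartheta(u)-\phi_\vartheta(v)|^2$, where the warping $\phi_\vartheta$ is a linear combination of fixed Lipschitz maps and is uniformly bi-Lipschitz on $T$. Sums, products and bounded analytic weights preserve analyticity. This covers the non-stationary composite model of Wang and Haaland (2019) with either correlation. Bounded regression functions and log-linear noise models with bounded basis functions are covered as well.

**Proposition 4.3.** *Under Assumption 2.1, let $\Omega\subset\mathbb R^d$ be compact, and let $\|\cdot\|$ be the supremum norm or an $L_q$ norm for the uniform distribution. Suppose that*
$$\Psi_{\vartheta_*}(u,v)-\omega(u)\omega(v)\varphi_\nu(|\phi(u)-\phi(v)|^2)$$
*is positive semidefinite, where $\phi:\Omega\to\mathbb R^d$ is bi-Lipschitz, $\omega$ is bounded, and $|\omega|$ is bounded away from zero on a ball in $\Omega$. Then $V_m(\vartheta_*)\ge c\,m^{-2\nu/(2\nu+d)}$ for some $c>0$. In particular, $V_m(\vartheta_*)/r_m\to\infty$.*

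The corollary and proposition are proved in Section D.

**Remark.** For continuous covariances of this kind, unknown parametric non-stationarity and unknown parametric noise variation cost nothing to first order. The proof does not require a description of the optimal design.

## 5 Unavoidable Error

The remainder $r_m$ cannot be replaced by $C/m$, even for analytic models. Bounds on finitely many derivatives do not suffice for $m^{-1+o(1)}$.

**Proposition 5.1.** *Use the supremum norm, and fix $p$ and an integer $\kappa\ge1$. For each large $m$ there are models on finite input spaces, with zero mean and unit noise, such that every sequential design with at most $2m$ runs and every predictor satisfy*
$$\sup_{\vartheta_*\in T}\big\{\|{\rm MSPE}\|^{1/2}-V_m(\vartheta_*)^{1/2}\big\}\ge c\,a_m^{1/2},$$
*with $c>0$ independent of $m$, in each of the following cases.*

*(a) The model is analytic, with neighborhood and bound independent of $m$, and $a_m=(\log m)^{p/2}/m$.*

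*(b) The parameter derivatives up to order $\kappa$ are bounded independently of $m$, and $a_m=m^{-\kappa/(\kappa+p)}$.*

The proof is in Section E.

## 6 Discussion

The results give a precise sense in which the four sources of error conflict only weakly. A vanishing fraction of the budget controls three of them at a nearly parametric rate. It also reveals enough about the model to nearly minimize the fourth.

There are several limitations.

- The bounds are asymptotic and give no useful numerical guarantee at ordinary sample sizes. For analytic models, the best general exponent of $\log m$ lies between $p/2$ and $12(p+1)^2$.
- We do not show that the design searches, or the approximate global maximization of the likelihood, can be done quickly.
- For very smooth processes, such as those with Gaussian correlation, $V_m$ may be smaller than $r_m$. Theorem 4.1 then bounds the total error by $4r_m$, but does not show that the ratio tends to one.
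- The model must be correctly specified. The lower bound on the noise is used essentially in Lemma A.2, so deterministic simulators are not covered.

## Appendix

In Sections A–C, the constants $c,C$ depend only on $p$ and the bounds in Assumption 2.1. We take $m$ large, so that $D\le m$, $k\ge\sqrt m$ and $\varepsilon\le1/2$. All designs have at most $2m$ runs.

### A Auxiliary Results

The *average model* of $\vartheta_1,\dots,\vartheta_n$ is the Gaussian model with
$$
\begin{gathered}
\bar\mu=\frac1n\sum_j\mu_{\vartheta_j},\qquad\bar\sigma^2=\frac1n\sum_j\sigma^2_{\vartheta_j},\\
\bar\Psi=\frac1n\sum_j\big\{\Psi_{\vartheta_j}+(\mu_{\vartheta_j}-\bar\mu)\otimes(\mu_{\vartheta_j}-\bar\mu)\big\}.
\end{gathered}
$$
Its moment matrix on every design is $\bar\Gamma=n^{-1}\sum_j\Gamma_{\vartheta_j}$. Its predictor and standard error are denoted by $\bar f$ and $\bar s$.

Every moment matrix has bounded entries and factors as
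$$\Gamma=\begin{pmatrix}1&0\\ \mu&I\end{pmatrix}\begin{pmatrix}1&0\\0&A\end{pmatrix}\begin{pmatrix}1&\mu^T\\0&I\end{pmatrix},\qquad A\succeq I/K.$$
Hence $\det\Gamma=\det A$ and
$$(Cm)^{-1}I\preceq\Gamma\preceq CmI.\tag{A.1}$$

For two models, let $t_i$ be the eigenvalues of $(\Gamma+\Gamma')^{-1/2}(\Gamma-\Gamma')(\Gamma+\Gamma')^{-1/2}$, and put $\tau_X=\sum_it_i^2$. Then $\delta_X^2=-\frac12\sum_i\log(1-t_i^2)$. By (A.1), $1-|t_i|\ge c/m^2$, so
$$\tau_X/2\le\delta_X^2\le C\tau_X\log m.\tag{A.2}$$

Put $W_\vartheta(X)=\bar\Gamma^{-1/2}\Gamma_\vartheta\bar\Gamma^{-1/2}-I$. The eigenvalues of $I+W_\vartheta$ are at least $c/m^2$. The Gaussian formula for the divergence, and comparison of eigenvalues, give
$$
\begin{aligned}
2{\rm KL}_X(\vartheta)={\rm tr}\,W_\vartheta-\log\det(I+W_\vartheta)&\le C\|W_\vartheta\|_F^2\log m,\\
\delta^2_X(\Gamma_\vartheta,\bar\Gamma)&\le C\|W_\vartheta\|_F^2\log m.
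\end{aligned}\tag{A.3}
$$

Finally, put
$$B=\log\det\frac{A+A'}2-\frac12\log\det(AA'),\qquad U=\frac12(\mu-\mu')^T(A+A')^{-1}(\mu-\mu').$$
The Gaussian affinity is $\int\sqrt{pp'}=e^{-(B+U)/2}$. The rank-one determinant formula gives $\delta_X^2=B+\log(1+U)$. Therefore
$$\int\sqrt{pp'}\le e^{-\delta_X^2/2}.\tag{A.4}$$

Let $z(\vartheta)\in[-1,1]^D$ list the tensor Chebyshev polynomials of coordinate degree at most $J$. For $\mathcal C\subset T_m$, let $\Lambda(\mathcal C)$ be the largest absolute determinant of $D$ vectors from
$$z(\mathcal C)\cup\{m^{-10}e_1,\dots,m^{-10}e_D\}.$$
By Hadamard's inequality, $m^{-10D}\le\Lambda(\mathcal C)\le m^D$.

**Lemma A.1.** *Suppose $\emptyset\ne\mathcal C'\subset\mathcal C\subset T_m$ and $\Lambda(\mathcal C')\ge\Lambda(\mathcal C)/2$. There is an average model of at most $D$ members of $\mathcal C'$ such that*
$$\|W_\vartheta(X)\|_F\le3D^2\,{\rm diam}_X\,\mathcal C'+1$$
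*for all $\vartheta\in\mathcal C$ and all $X$.*

*Proof.* Take a basis attaining $\Lambda(\mathcal C')$, and let $z(\vartheta_1),\dots,z(\vartheta_n)$ be its members from $z(\mathcal C')$. By Cramer's rule, every $\vartheta\in\mathcal C$ has
$$z(\vartheta)=\sum_ja_jz(\vartheta_j)+\eta,\qquad|a_j|\le2,\quad\|\eta\|_\infty\le2m^{-10}.$$
Each entry of $\Gamma_\vartheta$ is within $2m^{-10}$ of a bounded polynomial, whose Chebyshev coefficients are therefore bounded. Thus $\Gamma_\vartheta=\sum_ja_j\Gamma_{\vartheta_j}+O(m^{-9})$ entrywise. The upper left entry shows that $\sum_ja_j=1+O(m^{-9})$, and in particular $n\ge1$. For the average of $\vartheta_1,\dots,\vartheta_n$ we obtain, entrywise,
$$\Gamma_\vartheta-\bar\Gamma=\sum_ja_j(\Gamma_{\vartheta_j}-\bar\Gamma)+O(m^{-9}).$$
By (A.1), the remainder contributes at most 1 to $\|W_\vartheta\|_F$.

For $i\ne j$ we have $\Gamma_{\vartheta_i}+\Gamma_{\vartheta_j}\preceq D\bar\Gamma$. Hence (A.2) gives
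$$\|\bar\Gamma^{-1/2}(\Gamma_{\vartheta_j}-\Gamma_{\vartheta_i})\bar\Gamma^{-1/2}\|_F\le\sqrt2\,D\,{\rm diam}_X\,\mathcal C'.$$
Average over $i$, and sum over $j$ with weights $|a_j|$. ∎

The next lemma says that a large experiment cannot separate two models much better than its subexperiments do.

**Lemma A.2.** *For any two parameter values and any $X$,*
$$\delta_X^2\le C(m/k)^2(\log m)\Big(1+\max_{S\subset X,\ |S|\le k}\delta_S^2\Big).$$

*Proof.* Index the constant coordinate by 0. Put $G=\Gamma+\Gamma'$, $\Delta=\Gamma-\Gamma'$ and $M=G^{-1}\Delta G^{-1}$. For a matrix $F$, write $\|F\|_G=\|G^{1/2}FG^{1/2}\|_F$. Then
$${\rm tr}(M\Delta)=\|M\|_G^2=\tau_X.$$
Since $G\succeq(2/K)\,{\rm diag}(0,1,\dots,1)$, we have
$$\sum_{i\ge1}(MGM)_{ii}\le C\tau_X,\qquad\sum_{i,j\ge1}M_{ij}^2\le C\tau_X.$$

Include each run in $S$ independently with probability $\pi=k/(4m)$. Let $Z$ be diagonal, with $Z_{00}=0$ and $Z_{ii}=\pi^{-1}1\{i\in S\}-1$ for $i\ge1$. Split $M=M_d+M_o$ into its diagonal and off-diagonal parts, and define
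$$
\begin{aligned}
M_S&=(I+Z)M_o(I+Z)+(I+Z)M_d\\
&=M+ZM+MZ-ZM_d+ZM_oZ.
\end{aligned}
$$
This matrix has mean $M$, and vanishes outside the rows and columns $\{0\}\cup S$.

The $Z_{ii}$ are independent and centered, with variance at most $1/\pi$. The products $Z_{ii}Z_{jj}$, $i<j$, are mutually orthogonal. As $G_{ii}\le C$, it follows that
$$
\begin{aligned}
\mathbb E\|ZM\|_G^2=\mathbb E\|MZ\|_G^2&\le\pi^{-1}\sum_{i\ge1}G_{ii}(MGM)_{ii}\le C\tau_X/\pi,\\
\mathbb E\|ZM_d\|_G^2&\le\pi^{-1}\sum_{i\ge1}G_{ii}^2M_{ii}^2\le C\tau_X/\pi,\\
\mathbb E\|ZM_oZ\|_G^2&\le4\pi^{-2}\sum_{1\le i<j}G_{ii}G_{jj}M_{ij}^2\le C\tau_X/\pi^2.
\end{aligned}
$$
The Cauchy–Schwarz inequality on the block $\{0\}\cup S$ gives ${\rm tr}(M_S\Delta)\le\tau_S^{1/2}\|M_S\|_G$. Taking expectations,
$$\tau_X^2\le\mathbb E\tau_S\;\mathbb E\|M_S\|_G^2\le C\pi^{-2}\tau_X\,\mathbb E\tau_S.$$
Finally, $\tau_S\le2m+1$ always, and $P(|S|>k)\le e^{-k/6}$ by Chernoff's bound. So $\mathbb E\tau_S\le1+\max_{|S|\le k}\tau_S$. Apply (A.2). ∎

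**Lemma A.3.** *Let $0<h_0\le h_1\le\dots\le h_n$ be functions on a finite set, all lying in a linear space $\mathcal V$. Then*
$$\sum_{t=1}^n\max\log\frac{h_t}{h_{t-1}}\le(\dim\mathcal V)\,\max\log\frac{h_n}{h_0}.$$

*Proof.* Consider the convex bodies $\mathcal K_t=\{h\in\mathcal V:|h|\le h_t\}$. Put $g=h_t-h_{t-1}$ and $u=\max(g/h_{t-1})$. Then $\mathcal K_t$ contains $\mathcal K_{t-1}+\{sg:|s|\le1\}$.

Suppose $u>0$. A line $s\mapsto h+sg$ meets $\mathcal K_{t-1}$ in an interval of length at most $2/u$, as is seen by evaluating at a point attaining $u$. Adding the segment lengthens every nonempty such interval by 2. By Fubini's theorem,
$${\rm vol}\,\mathcal K_t\ge(1+u)\,{\rm vol}\,\mathcal K_{t-1}.$$
This also holds if $u=0$. Multiply over $t$, and use $\mathcal K_n\subset\max(h_n/h_0)\,\mathcal K_0$. ∎

**Lemma A.4.** *Suppose an average model satisfies $\|W_\vartheta(X)\|_F\le\rho$ for all $\vartheta\in\mathcal C$ and all $X$, where $\rho\ge1$. Suppose also that $\varepsilon b\ge CJ^p(\rho^2\log m)^{p+1}$ for a sufficiently large $C$. Starting from any design with at most $m+2b$ runs, Step 3 adds at most $b$ runs. On the resulting design, treated as fixed,*
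$$\mathbb E_\vartheta\{\hat f_\vartheta(x)-\bar f(x)\}^2+\{s_\vartheta(x)-\bar s(x)\}^2\le C\varepsilon\qquad(\vartheta\in\mathcal C,\ x\in\Omega).\tag{A.5}$$

*Proof. Polynomial approximation.* By (A.3), with $L=C\rho^2\log m$,
$$Q_X(\vartheta):=e^{-2{\rm KL}_X(\vartheta)}=\det(I+W_\vartheta)\,e^{-{\rm tr}\,W_\vartheta}\in[e^{-L},1]\qquad(\vartheta\in\mathcal C).$$
Replace the entries of $\Gamma_\vartheta$ symmetrically by their polynomial approximations, keeping $\bar\Gamma$ fixed. This changes $W_\vartheta$ to a polynomial matrix $W'_\vartheta$. By (A.1), on $\mathcal C$ we have $\|W'_\vartheta\|_F\le2\rho$, and $Q_X$ changes by a factor $1+O(m^{-7})$.

Since $|(1+u)e^{-u}|\le e^{|u|^2/2}$ for complex $u$, the entire function
$$\zeta\mapsto\det(I+\zeta W'_\vartheta)\,e^{-\zeta\,{\rm tr}\,W'_\vartheta}$$
is bounded by $e^{8\rho^2}$ on $|\zeta|=2$. Its Taylor polynomial of degree $l$ therefore has error at most $e^{8\rho^2}2^{-l}$ at $\zeta=1$. Its $j$th coefficient is a polynomial of degree $j$ in the entries of $W'_\vartheta$.

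Taking $l=\lceil CL\rceil$ gives a polynomial $\tilde Q_X$ in $\vartheta$, positive on $\mathcal C$, with $|\log(\tilde Q_X/Q_X)|\le m^{-2}$ there. Its coordinate degrees are at most $lJ$. All these polynomials thus lie in one space of dimension $D'=(lJ+1)^p$, independent of $X$. By hypothesis, $\varepsilon b\ge D'L$. In particular, $1/\varepsilon\le b$.

*Termination.* Suppose Step 3 adds more than $b$ runs. Let $X^0\subset\dots\subset X^n$ be its designs up to the first time this happens. Then $n\le b+1$ and $|X^n|\le m+4b\le2m$.

The functions $Q_{X^t}$ decrease with $t$. Put $h_t=e^{-2t/m^2}\tilde Q_{X^t}$. Then
$$h_{t-1}/h_t\ge Q_{X^{t-1}}/Q_{X^t}\ge1,\qquad h_0/h_n\le e^{L+1}.$$
Lemma A.3, applied in reverse order, gives
$$2\varepsilon b<\sum_t\max_{\mathcal C}\,2({\rm KL}_{X^t}-{\rm KL}_{X^{t-1}})\le D'(L+1).$$
This contradicts $\varepsilon b\ge D'L$.

*Accuracy.* Fix $x$ and $\vartheta\in\mathcal C$. Given $Y$, the mean of $j$ new runs at $x$ is normal with mean $\hat f_\vartheta$ and variance $w=s_\vartheta^2+\sigma_\vartheta^2/j$. Their $j-1$ orthonormal contrasts are independent of this mean and have variance $\sigma_\vartheta^2$. Put $\bar w=\bar s^2+\bar\sigma^2/j$ and $\psi(t)=t-1-\log t$. The chain rule for divergence and the stopping rule give
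$$
\frac{\mathbb E_\vartheta(\hat f_\vartheta-\bar f)^2}{\bar w}+\psi\Big(\frac w{\bar w}\Big)+(j-1)\,\psi\Big(\frac{\sigma_\vartheta^2}{\bar\sigma^2}\Big)\le2\varepsilon j\qquad(1\le j\le1/\varepsilon).
$$
Taking $j=1$ bounds the first term of (A.5).

If $\psi(t)\le2$, then $(t-1)^2\le C\psi(t)$. Taking $j=2$ therefore gives $|\sigma_\vartheta^2-\bar\sigma^2|\le C\sqrt\varepsilon$. For every admissible $j$ it follows that
$$|s_\vartheta^2-\bar s^2|\le C\sqrt{\varepsilon j}\,(\bar s^2+1/j).$$
If $\bar s^2\ge\varepsilon$, take $j=\min(\lceil\bar s^{-2}\rceil,\lfloor1/\varepsilon\rfloor)$, which is comparable to $\bar s^{-2}$. The right side is then at most $C\sqrt\varepsilon\,\bar s$. Otherwise take $j=\lfloor1/\varepsilon\rfloor$, and it is at most $C\varepsilon$. In both cases $|s_\vartheta-\bar s|\le C\sqrt\varepsilon$. ∎

### B Proof of Theorem 3.1

For use in Section C, we allow $X_0$ to have up to $m+b$ runs and to depend on the final candidate set.

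*The pilot is short.* Let $\mathcal C$ and $\mathcal C'$ be the candidate sets before and after a batch $S$. Then ${\rm diam}_S\,\mathcal C'\le4R$. Suppose $\Lambda(\mathcal C')\ge\Lambda(\mathcal C)/2$. By Lemma A.1 and (A.3), every member of $\mathcal C$ is within $CD^2R\sqrt{\log m}$ of one average model in the distance $\delta_S$. For large $C_2$, this contradicts ${\rm diam}_S\,\mathcal C>R_1$.

So every batch at least halves $\Lambda$. Whatever the outputs, the pilot has at most $N$ batches and at most $b$ runs.

*The completion is short.* At the end of the pilot, ${\rm diam}_S\,\mathcal C\le R_1$ whenever $|S|\le k$. We have
$$R^2\le CJ^{p+2},\qquad R_1^2\le CJ^{5p+3},\qquad m/k\le CJ^{p+2}.$$
Lemma A.2 gives $({\rm diam}_X\,\mathcal C)^2\le CJ^{7p+8}$ for every $X$. Lemma A.1 then gives the first hypothesis of Lemma A.4 with $\rho^2=CJ^{11p+8}$. The second holds for large $C_3$.

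Thus the final design satisfies (A.5). It has at most $m+3b\le m+m/\log m$ runs, in at most $N+1\le J^{p+2}$ batches.

*Histories.* The design and candidate set at each stage are determined by the preceding rounded estimates. There are at most $H=(|T_m|+1)^N$ such histories, and $\log H\le CN\log m$. The probability that a given history occurs and the outputs lie in a given set is at most the probability of that set under the corresponding fixed design. Choose $C_1$ so that
$$2em\,H\,|T_m|\,e^{-R^2/2}\le m^{-6}.\tag{B.1}$$

*Rounding.* A union bound over histories gives
$$P_*(\max_i|y_i|>t)\le e^{-ct^2}\qquad(t\ge m).\tag{B.2}$$
Let $\mathcal B$ be the event $\max_i|y_i|\le m$. On $\mathcal B$,
$$\|A^{-1}\|_2\le K,\quad\|A\|_2\le Cm,\quad\|\Psi(X,x)\|_2\le C\sqrt m,\quad\|Y-\mu\|_2\le Cm^{3/2}.$$
The model functions are uniformly Lipschitz in $\vartheta$. By the resolvent identity, rounding a parameter to $T_m$ changes each of $\ell_X$, $\hat f$ and $s$ by at most $C/m$ on $\mathcal B$. The perturbations in Assumption 2.2 also change $\hat f$ and $s$ by at most $C/m$. The bounds for $s$ do not need $\mathcal B$.

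Let $\vartheta_0\in T_m$ be nearest to $\vartheta_*$. On $\mathcal B$ we have $p_{\vartheta_*}\le e\,p_{\vartheta_0}$. It therefore suffices to bound the remaining failure probabilities under $\vartheta_0$.

*Likelihood bounds.* Call $\vartheta\in T_m$ *plausible* at a stage if $p_{\vartheta_0}\le em\,p_\vartheta$ at the data then available. The point $\vartheta_0$ is always plausible. On $\mathcal B$, each rounded estimate is plausible at its own stage. Fix $x$ and consider two events.

- $\mathcal E_1$: at every stage, every plausible $\vartheta$ has $\delta_X(\vartheta,\vartheta_0)\le R$ on the current design.
- $\mathcal E_2$: at the final stage, every plausible $\vartheta\in\mathcal C$ has $\{\hat f_\vartheta(x)-\bar f(x)\}^2\le C\varepsilon(1+R^2)$.

On a fixed design, the $\vartheta_0$-probability that $\vartheta$ is plausible is at most $\sqrt{em}\int\sqrt{p_\vartheta p_{\vartheta_0}}$. By (A.4) and (B.1), $\mathcal E_1$ fails with probability at most $m^{-6}$.

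On a fixed final design, $\hat f_\vartheta(x)-\bar f(x)$ is Gaussian under $\vartheta$, with second moment at most $C\varepsilon$ by (A.5). Its square is thus at most $C\varepsilon(1+\xi^2)$ for a standard normal $\xi$. The bound in $\mathcal E_2$ fails with $\vartheta$-probability at most $2e^{-R^2/2}$. Where $\vartheta$ is plausible, changing the measure to $\vartheta_0$ costs a factor of at most $em$. By (B.1), $\mathcal E_2$ also fails with probability at most $m^{-6}$.

*Conclusion.* Work on $\mathcal B\cap\mathcal E_1$, and let $\vartheta^\circ$ be the rounded final estimate. Consider a pilot batch $S$ and the estimate $\hat\vartheta$ that follows it. By monotonicity of $\delta$, both $\hat\vartheta$ and $\vartheta^\circ$ are within $R$ of $\vartheta_0$ in $\delta_S$. So $\vartheta_0$ and $\vartheta^\circ$ survive every batch, and both lie in the final $\mathcal C$.

If $\mathcal E_2$ also holds, compare both with the average model. By (A.5) and the rounding bounds, the expression in brackets in (3) is at most $C\varepsilon R^2$.

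That expression is always at most $Cm^2(1+\max_i|y_i|)^2$. By (B.2) and the probability bounds above, the exceptional events contribute $O(m^{-2})$ to its expectation. The left side of (3) is therefore at most
$$C\varepsilon R^2\le CJ^{11p^2+22p+12}/m=o(r_m).\tag{B.3}$$
This proves (3). The last assertion follows from (2), since adding runs cannot increase $s_{\vartheta_*}$. ∎

### C Proof of Theorem 4.1

Put $\mathcal N(\vartheta,X)=\|s_\vartheta^2(\cdot;X)\|^{1/2}$. This is a norm of $s_\vartheta(\cdot;X)$, bounded by its supremum norm. After the pilot, choose any $\vartheta_1\in\mathcal C$. Choose $X_0$ with at most $m+b$ runs and
$$\mathcal N(\vartheta_1,X_0)\le V_{m+b}(\vartheta_1)^{1/2}+1/m.$$
Let $X$ be the final design. Section B gives (3) and the bounds on runs and batches.

For comparison, take a design with at most $m$ runs whose value of $\mathcal N(\vartheta_*,\cdot)$ is within $1/m$ of $V_m(\vartheta_*)^{1/2}$. Apply Step 3 to it, with the same candidates and average model, and call the result $X_*$. This design is never run. By Lemma A.4, $|X_*|\le m+b$.

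Suppose $\vartheta_0\in\mathcal C$, which fails with probability $O(m^{-6})$. By (A.5) and the rounding bound, $|s_{\vartheta_*}-s_{\vartheta_1}|\le C\sqrt\varepsilon$ everywhere, on both $X$ and $X_*$. Hence
$$
\begin{aligned}
\mathcal N(\vartheta_*,X)&\le\mathcal N(\vartheta_1,X)+C\sqrt\varepsilon\le V_{m+b}(\vartheta_1)^{1/2}+C\sqrt\varepsilon\\
&\le\mathcal N(\vartheta_1,X_*)+C\sqrt\varepsilon\le\mathcal N(\vartheta_*,X_*)+C\sqrt\varepsilon\\
&\le V_m(\vartheta_*)^{1/2}+C\sqrt\varepsilon.
\end{aligned}
$$
In any case $\mathcal N^2\le K$. By (2), (B.3) and convexity of the norm,
$$\|{\rm MSPE}\|\le\{V_m(\vartheta_*)^{1/2}+C\sqrt\varepsilon\}^2+C\varepsilon R^2.$$
Since $\varepsilon R^2=o(r_m)$, the theorem follows. ∎

### D Proofs of Corollary 4.2 and Proposition 4.3

We omit $\vartheta_*$ from the notation.

*Proof of Corollary 4.2.* Put $m'=\lfloor m-m/\log m\rfloor$. Then $m'+m'/\log m'\le m$, and Theorem 4.1 gives $\|{\rm MSPE}\|\le(1+o(1))V_{m'}$. We show that $V_{m'}\le(1+o(1))V_m$.

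We use Corollary 1.5 of Marcus et al. (2015). If $\sum_iu_iu_i^T=I$ and $|u_i|^2\le\alpha$, then the indices can be split into $n$ groups, each with $\|\sum u_iu_i^T\|_2\le(n^{-1/2}+\alpha^{1/2})^2$. By adjoining short vectors, this also holds when $\sum_iu_iu_i^T\preceq I$.

Fix $n>4$ and a design $X$ with $m$ runs. Write $f(x)=\mu(x)+a(x)^T\xi+f_0(x)$, where $\xi$ is a standard normal vector and $f_0$ is independent of $\xi$ and vanishes on $X$. For $X'\subset X$,
$$s^2(x;X')={\rm Var}\,f_0(x)+a(x)^T\Pi_{X'}^{-1}a(x),\qquad\Pi_{X'}=I+\sum_{x_i\in X'}\frac{a(x_i)a(x_i)^T}{\sigma^2(x_i)}.$$
The vectors $u_i=\Pi_X^{-1/2}a(x_i)/\sigma(x_i)$ satisfy $\sum_iu_iu_i^T\preceq I$ and $|u_i|^2\le Ks^2(x_i;X)$.

Partition $\Omega$ into finitely many cells within which ${\rm Var}\{f(u)-f(v)\}\le1/(2Kn)$. If a cell contains at least $2K^2n$ runs, prediction by their centered average shows that $|u_i|^2\le1/n$ for each of them. This covers all but a number of runs that is bounded independently of $m$ and $X$.

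For large $m$, the cited result therefore supplies a group of at least $m/(2n)\ge m-m'$ runs with $\|\sum u_iu_i^T\|_2\le4/n$. Deleting it leaves $\Pi_{X'}\succeq(1-4/n)\Pi_X$. Thus $V_{m'}\le(1-4/n)^{-1}V_m$ for large $m$. Now let $n\to\infty$.

For $q=1$, equation (2) and Fubini's theorem also give $\|{\rm MSPE}\|\ge\mathbb E_*\|s^2(\cdot;X)\|\ge V_m$. ∎

*Proof of Proposition 4.3.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Psi$, and let $\lambda_i$ be the kriging weights at $x$. For $g\in\mathcal H$, apply the Cauchy–Schwarz inequality to $g(x)=\{g(x)-\sum_i\lambda_ig(x_i)\}+\sum_i\lambda_ig(x_i)$. This gives
$$g(x)^2\le s^2(x;X)\Big\{\|g\|^2_{\mathcal H}+K\sum_ig(x_i)^2\Big\}.$$
Take a smooth compactly supported $\chi$ with $\chi(0)=1$, and put
$$g_x(u)=\omega(u)\,\chi\big(\{\phi(u)-\phi(x)\}/h\big),\qquad0<h\le1.$$
The Matérn space on $\mathbb R^d$ is the Sobolev space of order $\nu+d/2$. The domination hypothesis therefore gives $\|g_x\|_{\mathcal H}^2\le Ch^{-2\nu}$.

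The average of $\sum_ig_x(x_i)^2$ over $x$ in the given ball is at most $Cmh^d$. By Jensen's inequality, the average of $s^2(x;X)$ there is at least $c/(h^{-2\nu}+mh^d)$. Take $h=m^{-1/(2\nu+d)}$. ∎

### E Proof of Proposition 5.1

Let $\Omega=h\mathbb Z^p\cap T$ and $a=h^{-p}/m$. Let the $f(x)$ be independent, with variances $v_\vartheta(x)=a\chi((\vartheta-x)/h)$.

For (a), take $\chi(t)=\exp(-\sum_it_i^2)$ and $h=(\log m)^{-1/2}$. Then $|v_\vartheta(x)|\le a\sqrt m\le1$ whenever $|{\rm Im}\,\vartheta|^2\le1/2$.

For (b), take a smooth compactly supported $\chi$ with $0\le\chi\le\chi(0)=1$, and $h=m^{-1/(\kappa+p)}$. Then $a=h^\kappa$, so the derivatives up to order $\kappa$ are bounded. In both cases $a=a_m$.

The number of inputs with $v_\vartheta(x)>1/m$ is $O((\log\log m)^{p/2})$ in (a) and $O(1)$ in (b). In both cases it is $o(h^{-p})$. Dividing $m$ runs evenly among these inputs shows that $V_m(\vartheta)=o(a)$, uniformly in $\vartheta$.

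Now take any sequential design with at most $2m$ runs. Let $k_x$ be its number of runs at $x$, and put $U(\vartheta)=\sum_xk_xv_\vartheta(x)$. Let $P_\circ$ be the law of the experiment when $f\equiv0$. The Gaussian likelihood ratio satisfies
$$\frac{dP_\vartheta}{dP_\circ}\ge\prod_x\{1+k_xv_\vartheta(x)\}^{-1/2}\ge e^{-U(\vartheta)/2}.$$
Suppose the true parameter $\vartheta$ lies in $\Omega$. The error of any predictor at $x=\vartheta$ is at least the expected conditional variance,
$$\mathbb E_\vartheta\frac a{1+k_\vartheta a}\ge a\,\mathbb E_\circ e^{-3U(\vartheta)/2}.$$
Since $\sum_{\vartheta\in\Omega}v_\vartheta(x)\le Ca$, the average of $U(\vartheta)$ over $\Omega$ is at most $Cma/|\Omega|\le C$. By Jensen's inequality, the error is at least $ca$ for some $\vartheta$. Together with $V_m=o(a)$, this proves the proposition. ∎

## References

Acharya, J., Das, H., Orlitsky, A. and Suresh, A. T. (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *Proc. ICML*.

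Ankenman, B., Nelson, B. L. and Staum, J. (2010). Stochastic kriging for simulation metamodeling. *Oper. Res.* 58, 371–382.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 97–114.

Binois, M., Huang, J., Gramacy, R. B. and Ludkovski, M. (2019). Replication or exploration? Sequential design for stochastic simulation experiments. *Technometrics* 61, 7–23.

Chaudhuri, P. and Mykland, P. A. (1993). Nonlinear experiments: optimal design and inference based on likelihood. *J. Amer. Statist. Assoc.* 88, 538–546.

Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30, 755–770.

*Efficient estimation for Gaussian fields under infill asymptotics: a unified theory* (2026). arXiv:2612.19977.

Kaufman, C. G. and Shaby, B. A. (2013). The role of the range parameter for estimation and prediction in geostatistics. *Biometrika* 100, 473–484.

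Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–366.

Krause, A. and Guestrin, C. (2007). Nonmyopic active learning of Gaussian processes: an exploration-exploitation approach. *Proc. ICML*.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 327–350.

Müller, W. G., Pronzato, L., Rendas, J. and Waldl, H. (2015). Efficient prediction designs for random fields. *Appl. Stoch. Models Bus. Ind.* 31, 178–194.

Putter, H. and Young, G. A. (2001). On the effect of covariance function estimation on the accuracy of kriging predictors. *Bernoulli* 7, 421–438.

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Adv. Neural Inf. Process. Syst.* 26.

Sra, S. (2016). Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.* 144, 2787–2797.

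Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *J. R. Stat. Soc. B* 83, 1044–1070.

Wang, W. and Haaland, B. (2019). Controlling sources of inaccuracy in stochastic kriging. *Technometrics* 61, 309–321. arXiv:1706.00886.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99, 250–261.

Zhu, Z. and Stein, M. L. (2006). Spatial sampling design for prediction with estimated parameters. *J. Agric. Biol. Environ. Stat.* 11, 24–44.

Zimmerman, D. L. (2006). Optimal network design for spatial prediction, covariance parameter estimation, and empirical prediction. *Environmetrics* 17, 635–652.
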